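\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}
\title{Distributed $(1+\epsilon)$-Approximate Fractional Vertex Cover Takes\\
$\Theta\left(\frac{\log\Delta}{\epsilon\log\log\Delta}\right)$ Rounds for $\frac{1}{\polylog\Delta}\le\epsilon\le\frac1{10}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic distributed algorithm that $(1+\epsilon)$-approximates minimum weight fractional vertex cover and its dual, fractional matching, in $O(\log\Delta/(\epsilon\log\log\Delta))$ rounds, where $0<\epsilon\le1$ and $\Delta$ is a known bound on the degrees. We prove that this is optimal in both parameters when $1/\polylog\Delta\le\epsilon\le1/10$. More generally, for $\epsilon\le1/10$ and $\Delta\ge\epsilon^{-3}$, every randomized LOCAL algorithm needs $\Omega(\log\Delta/(\epsilon\log(\epsilon^{-1}\log\Delta)))$ rounds on some large unweighted bipartite graphs. The lower bound also holds for integral maximum matching.
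\end{abstract}

\section{Introduction}
We show that $(1+\epsilon)$-approximating the linear program for minimum weight vertex cover (MWVC), or its dual, takes
\[
\Theta\left(\frac{\log\Delta}{\epsilon\log\log\Delta}\right)
\]
rounds in networks with degree bound $\Delta$, whenever $1/\polylog\Delta\le\epsilon\le1/10$.

This expression is the running time of the $(2+\epsilon)$-approximation for MWVC of Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17}. For constant $\epsilon$, their algorithm matches the lower bound of Kuhn, Moscibroda and Wattenhofer~\cite{KMW16}. The factor $1/\epsilon$ later turned out to be unnecessary for ratio $2+\epsilon$~\cite{BEKS18,BEKS19}. Our results show that the same running time suffices to solve the underlying linear program almost exactly, and that for this task the whole expression is necessary.

\paragraph{The algorithm.}
The upper bound holds for every $0<\epsilon\le1$ (Theorem~\ref{thm:alg}). A local ratio algorithm~\cite{BE85} never takes back weight that it has placed on an edge, and can lose a factor of $2$ as a result. In our algorithm, each edge makes a \emph{request} in every round, and each vertex announces a \emph{price}. A request grows if the two prices on its edge sum to less than $1$, and shrinks if they sum to more. The average prices form the cover, and the average requests form the dual solution.

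To finish in $o(\log\Delta)$ rounds for fixed $\epsilon$, requests must be able to grow by a large factor in one round, so a vertex can be heavily overloaded without warning. We therefore build each price from two parts. A fast part, logarithmic in the current load, damps sudden overloads. A slow part, proportional to the accumulated overload, corrects small persistent errors. The analysis rests on one scalar inequality that balances the two.

The algorithm is deterministic and uses no identifiers. Its running time does not depend on the weights or on the number $n$ of vertices, but unlike~\cite{BCS17} it needs to know $\Delta$. It works in the CONGEST model when the weights have $O(\log n)$ bits and $\Delta/\epsilon$ is polynomial in $n$. Rounding its output recovers a $(2+\epsilon)$-approximation for MWVC.

\paragraph{The lower bound.}
Two obstacles to a fast $(1+\epsilon)$-approximation were known. Long paths force $\Omega(1/\epsilon)$ rounds, and the graphs of~\cite{KMW16} force $\Omega(\log\Delta/\log\log\Delta)$ rounds. Together they give only the sum of the two bounds. Placing $1/\epsilon$ hard graphs in a row does not by itself give the product, because an algorithm can work on all of them at once.

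We construct a chain in which the work on a link cannot begin until the previous link has been resolved. For $\epsilon\le1/10$ and $\Delta\ge\epsilon^{-3}$, this gives a lower bound of
\[
\Omega\left(\frac{\log\Delta}{\epsilon\,(\log\log\Delta+\log(1/\epsilon))}\right)
\]
rounds, even with randomization and unbounded messages (Theorem~\ref{thm:lb}). The bound applies to integral maximum matching as well. For that problem we match it on bipartite graphs with given sides, with the ratio taken in expectation, once $\Delta$ is large enough in terms of $\epsilon$ (Corollary~\ref{cor:matching}).

For $\epsilon$ below $1/\polylog\Delta$, a gap of order $\log(1/\epsilon)/\log\log\Delta$ remains between the two expressions. Our hard graphs are also very large, and we claim no new bound in terms of $n$.

\paragraph{Related Work:}
For the fractional problems, the general packing and covering algorithm of~\cite{KMW06} takes $O(\epsilon^{-4}\log\Delta)$ rounds on unweighted graphs. Cohen and Roghani~\cite{CR26} recently improved on an $O(\epsilon^{-2}\log\Delta)$-round bound for fractional matching by making the dependence on $1/\epsilon$ linear. Linear dependence on $1/\epsilon$ was obtained earlier in other models through Sherman's area convexity~\cite{She17}; see~\cite{AJJST22} for matching. For constant $\epsilon$, a randomized $(1+\epsilon)$-approximation for unweighted matching in $O(\log\Delta/\log\log\Delta)$ rounds is given in~\cite{BCGS17}. To our knowledge, no earlier $(1+\epsilon)$-approximation combines the saving of $\log\log\Delta$ with linear dependence on $1/\epsilon$.

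Lower bounds of $\Omega(1/\epsilon)$ for several problems appear in~\cite{BKS19}. Integral vertex cover has no approximation scheme in $o(\log n)$ rounds, even in bipartite graphs of degree $3$~\cite{GS14}, so our cover has to be fractional. Maximal matching needs $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds~\cite{KS25}. In terms of $n$, a randomized $(2+\epsilon)$-approximation for MWVC takes $O(\log n/\log^2\log n)$ rounds for constant $\epsilon$~\cite{Dav26}.

Several of our ingredients have precedents. Trading a large growth factor against a polynomial cost in that factor is the idea of~\cite{BCS17}, also used in~\cite{BEKS19}. The fast part of our price is a symmetric form of Sinkhorn scaling~\cite{Sin64}, and the slow part uses a prediction as in optimistic online learning~\cite{RS13}. The gadget in Lemma~\ref{lem:gadget} is a variant of the degree padding of Kapralov, Mitrovi\'c, Norouzi-Fard and Tardos~\cite{KMNT20}. Behnezhad, Roghani and Rubinstein~\cite{BRR23} use decoy edges to hide $\Theta(1/\epsilon)$ layers from algorithms that make few queries.

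\section{A primal-dual template for fractional MWVC}
\label{sec:template}
Let $G=(V,E)$ have positive vertex weights $w$ and degrees $d(v)\le\Delta$, where $\Delta\ge16$. Isolated vertices output $0$ and are ignored. We write $a_+=\max\{a,0\}$.

A \emph{fractional vertex cover} is a function $x:V\to\mathbb R_{\ge0}$ with $x(u)+x(v)\ge1$ for every edge $\{u,v\}$. Its weight is $w(x)=\sum_v w(v)x(v)$. For $\delta:E\to\mathbb R_{\ge0}$, let $|\delta|=\sum_e\delta(e)$, and call $\sum_{e\ni v}\delta(e)/w(v)$ the \emph{load} of $v$. Following~\cite{BCS17}, $\delta$ is \emph{$G$-valid} if every load is at most $1$. For unit weights, these functions are the fractional matchings.

By linear programming duality, the minimum of $w(x)$ equals the maximum of $|\delta|$. We denote this value by $\OPT$. In particular, if $x$ is a fractional vertex cover, $\delta$ is $G$-valid, and $w(x)\le(1+\epsilon)|\delta|$, then both are $(1+\epsilon)$-approximations.

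Our algorithm accumulates edge values that may overload some vertices. The following lemma makes them valid, at a cost proportional to the overload.

\begin{lemma}
\label{lem:trim}
Let $P:E\to\mathbb R_{>0}$ have loads $L(v)$, and let $C>0$. Put $R(v)=\lceil\max\{C,L(v)\}\rceil$, and put $\delta(e)=P(e)/\max\{R(u),R(v)\}$ for $e=\{u,v\}$. Then $\delta$ is $G$-valid and
\[
(C+1)|\delta|\ \ge\ |P|-\sum_{v\in V}w(v)\,(L(v)-C)_+ .
\]
\end{lemma}
\begin{proof}
The load of $v$ under $\delta$ is at most $L(v)/R(v)\le1$. Since $\lceil M\rceil\le M(C+1)/C$ for $M\ge C$, every edge $e=\{u,v\}$ satisfies
\[
(C+1)\delta(e)\ge\frac{C\cdot P(e)}{\max\{C,L(u),L(v)\}}
\ge P(e)\left[1-\Big(1-\frac C{L(u)}\Big)_+-\Big(1-\frac C{L(v)}\Big)_+\right].
\]
Sum over the edges and use $\sum_{e\ni v}P(e)=w(v)L(v)$.
\end{proof}

\section{A fast distributed algorithm}
\label{sec:alg}
We work in the LOCAL model: rounds are synchronous, and in each round a vertex computes without restriction and exchanges messages with its neighbors. All vertices know $\Delta$ and $\epsilon\in(0,1]$, and set
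\[
K=\max\{3,(\log\Delta)^{1/5}\},\qquad
B=6K^4\ln K,\qquad
\Lambda=3+\log_K\Delta,\qquad
T=\left\lceil\frac{3(B+\Lambda+2)}{\epsilon}\right\rceil .
\]
Let $U:\mathbb R\to\mathbb R_{\ge0}$ be the convex function given by
\[
U(0)=0,\qquad U'(s)=\min\{2,\ s_+/B\}.
\]
Its tangent at $s=2B$ is $2(s-B)$, so
\begin{equation}
\label{eq:U}
U(s)\ge2(s-B)_+\qquad\text{for all }s.
\end{equation}

\paragraph{Overview of Algorithm~\ref{alg}:}
In iteration $t$, both endpoints of an edge $e$ know its request $p_t(e)>0$. The load of $v$ under these requests is $\ell_t(v)$, and $m_t(v)=\min\{1,\ell_t(v)\}$ is the part of it that $v$ can afford. The vertex also keeps its accumulated overload $S_t(v)=\sum_{i=1}^t(\ell_i(v)-1)$, which may be negative.

The slow part $y_t(v)$ of the price is the slope of $U$ at the overload that $v$ would reach if its next load were $m_t(v)$. The fast part is $\frac12\log_K(\ell_t(v)/m_t(v))$, which is zero unless $v$ is currently overloaded. The announced price $z_t(v)$ is their sum, rounded down to keep the message short.

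\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{A $(1+\epsilon)$-approximation for fractional MWVC and its dual, as run by $v$.}
\label{alg}
Send $w(v)$ and $d(v)$ to all neighbors\;
$p_0(e)=\min\{w(u)/d(u),\,w(v)/d(v)\}$ for every edge $e=\{u,v\}$\;
$\ell_0(v)=\sum_{e\ni v}p_0(e)/w(v)$ and $S_0(v)=0$\;
\For{$t=0,\dots,T-1$}{
  $m_t(v)=\min\{1,\ell_t(v)\}$\;
  $y_t(v)=U'\big(S_t(v)+m_t(v)-1\big)$\;
  $z_t(v)=y_t(v)+\frac12\log_K\big(\ell_t(v)/m_t(v)\big)$, rounded down to a multiple of $\epsilon/8$\;
  Send $z_t(v)$ to all neighbors\;
  $p_{t+1}(e)=p_t(e)\cdot K^{1-z_t(u)-z_t(v)}$ for every edge $e=\{u,v\}$\;
  $\ell_{t+1}(v)=\sum_{e\ni v}p_{t+1}(e)/w(v)$\;
  $S_{t+1}(v)=S_t(v)+\ell_{t+1}(v)-1$\;
}
Send $R(v)=\lceil T+\max\{B,S_T(v)\}\rceil$ to all neighbors\;
Output $x(v)=\sum_{t=0}^{T-1}z_t(v)\,/\,(T-\Lambda)$\;
Output $\delta(e)=\sum_{t=1}^{T}p_t(e)\,/\max\{R(u),R(v)\}$ for every edge $e=\{u,v\}$\;
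\end{algorithm}

\begin{theorem}
\label{thm:alg}
Let $0<\epsilon\le1$, and suppose the vertices know the degree bound $\Delta\ge16$. Algorithm~\ref{alg} computes a fractional vertex cover $x$ and a $G$-valid function $\delta$ with $w(x)\le(1+\epsilon)|\delta|$, in $O(\log\Delta/(\epsilon\log\log\Delta))$ rounds.
\end{theorem}

We first prove feasibility and then compare the two objective values. Feasibility holds because a request cannot keep growing, so the prices on its edge must sum to nearly $1$ on average.

\begin{lemma}
\label{lem:feasible}
For every $t$, every edge $e$ and every endpoint $v$ of $e$, we have $p_t(e)\le K^3w(v)$. Moreover, $x$ is a fractional vertex cover.
\end{lemma}
\begin{proof}
Let $e=\{u,v\}$. The bound holds for $t=0$. We have $z_t(u)\ge0$, $z_t(v)\ge\frac12\log_K\ell_t(v)-\frac12$ and $\ell_t(v)\ge p_t(e)/w(v)$. By induction,
\[
p_{t+1}(e)\le K^{3/2}\,\frac{p_t(e)}{\sqrt{\ell_t(v)}}\le K^{3/2}\sqrt{p_t(e)\,w(v)}\le K^3w(v).
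\]
Since $p_0(e)\ge\min\{w(u),w(v)\}/\Delta$, it follows that
\[
K^{\,T-\sum_{t<T}(z_t(u)+z_t(v))}=\frac{p_T(e)}{p_0(e)}\le K^3\Delta=K^{\Lambda}.
\]
Hence $x(u)+x(v)\ge1$. All prices are nonnegative, and therefore so is $x$.
\end{proof}

The next lemma divides the value of the new requests among the vertices.

\begin{lemma}
\label{lem:edges}
For every $t<T$,
\[
\Big(1+\frac\epsilon4\Big)|p_{t+1}|\ \ge\ \sum_{v\in V}w(v)\left[\ell_{t+1}(v)\,y_t(v)+\frac{\ell_{t+1}(v)}{2\ln K}\ln\frac{\ell_{t+1}(v)}{m_t(v)}\right].
\]
\end{lemma}
\begin{proof}
For $v\in e$ let $q_v(e)=p_t(e)\,m_t(v)/\ell_t(v)$, so that $\sum_{e\ni v}q_v(e)=w(v)m_t(v)$. The update rule says that
\[
1=\sum_{v\in e}\left[z_t(v)+\frac12\log_K\frac{p_{t+1}(e)}{p_t(e)}\right].
\]
Rounding lowered each of the two prices by at most $\epsilon/8$. Thus
\[
1+\frac\epsilon4\ \ge\ \sum_{v\in e}\left[y_t(v)+\frac1{2\ln K}\ln\frac{p_{t+1}(e)}{q_v(e)}\right].
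\]
Multiply by $p_{t+1}(e)$, sum over the edges, and group the terms by vertex. The claim follows from the log-sum inequality, which gives
\[
\sum_{e\ni v}p_{t+1}(e)\ln\frac{p_{t+1}(e)}{q_v(e)}\ \ge\ w(v)\,\ell_{t+1}(v)\ln\frac{\ell_{t+1}(v)}{m_t(v)}.\qedhere
\]
\end{proof}

We now show that the share of a vertex pays for both its price and the growth of $U$, whatever the new load is.

\begin{lemma}
\label{lem:scalar}
Let $S\in\mathbb R$, $0<m\le1$, $\ell>0$ and $y=U'(S+m-1)$. Then
\[
\ell y+\frac{\ell}{2\ln K}\ln\frac\ell m\ \ge\ y+\frac{\ell-m}{2\ln K}+U(S+\ell-1)-U(S).
\]
\end{lemma}
\begin{proof}
Define
\[
A=U(S+\ell-1)-U(S+m-1)-y(\ell-m),\qquad F=\ell\ln\frac\ell m-\ell+m .
\]
Convexity gives $U(S)\ge U(S+m-1)+y(1-m)$, and so $U(S+\ell-1)-U(S)\le y(\ell-1)+A$. It therefore suffices to prove $F\ge2A\ln K$. Since $U'$ takes values in $[0,2]$ and is $(1/B)$-Lipschitz,
\[
A\le2|\ell-m|\qquad\text{and}\qquad A\le\frac{(\ell-m)^2}{2B}.
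\]
If $\ell\ge3K^4$, then $F\ge\ell(\ln\ell-1)\ge4\ell\ln K\ge2A\ln K$.

Otherwise, both $\ell$ and $m$ are at most $3K^4$. As a function of $\ell$, the quantity $F$ and its derivative vanish at $m$, and its second derivative is $1/\ell$. Hence
\[
F\ge\frac{(\ell-m)^2}{6K^4}=\frac{(\ell-m)^2\ln K}{B}\ge2A\ln K.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:ratio}
The function $\delta$ is $G$-valid, and $w(x)\le(1+\epsilon)|\delta|$.
\end{lemma}
\begin{proof}
Fix a vertex and omit it from the notation. We have $\ell_t-m_t\ge\ln(\ell_t/m_t)\ge0$, because either $\ell_t=m_t$ or $\ell_t>m_t=1$. Also, $p_0$ is $G$-valid, so $\ell_0=m_0$. Therefore
\[
\sum_{t=0}^{T-1}(\ell_{t+1}-m_t)=\sum_{t=1}^T(\ell_t-m_t)+m_T-m_0\ \ge\ \sum_{t=0}^{T-1}\ln\frac{\ell_t}{m_t}-\ell_0 .
\]
Apply Lemma~\ref{lem:scalar} with $S=S_t$, $m=m_t$ and $\ell=\ell_{t+1}$, and sum over $t$. The values of $U$ telescope, and $\ln K\ge1$, so
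\[
\sum_{t=0}^{T-1}\left[\ell_{t+1}y_t+\frac{\ell_{t+1}}{2\ln K}\ln\frac{\ell_{t+1}}{m_t}\right]\ \ge\ \sum_{t=0}^{T-1}z_t+U(S_T)-\frac{\ell_0}2 .
\]
Let $P=\sum_{t=1}^Tp_t$. Multiplying by $w(v)$, summing over the vertices and using Lemma~\ref{lem:edges}, we get
\[
\Big(1+\frac\epsilon4\Big)|P|\ \ge\ (T-\Lambda)\,w(x)+\sum_vw(v)\,U(S_T(v))-|p_0|.
\]
By Lemma~\ref{lem:feasible} and duality, $|p_0|\le w(x)$. Together with~\eqref{eq:U} and $1+\epsilon/4\le2$, this gives
\[
(T-\Lambda-1)\,w(x)\ \le\ \Big(1+\frac\epsilon4\Big)\Big(|P|-\sum_vw(v)\,(S_T(v)-B)_+\Big).
\]
The load of $v$ under $P$ is $T+S_T(v)$. Thus $\delta$ is the function of Lemma~\ref{lem:trim} for $C=T+B$. It is $G$-valid, and
\[
\frac{w(x)}{|\delta|}\le\Big(1+\frac\epsilon4\Big)\frac{T+B+1}{T-\Lambda-1}\le\Big(1+\frac\epsilon4\Big)\Big(1+\frac\epsilon2\Big)\le1+\epsilon,
\]
where the second inequality uses $T-\Lambda-1\ge2(B+\Lambda+2)/\epsilon$.
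\end{proof}

The algorithm takes $T+2$ rounds, and our choice of $K$ makes both $B$ and $\Lambda$ at most $O(\log\Delta/\log\log\Delta)$. With Lemmas~\ref{lem:feasible} and~\ref{lem:ratio}, this proves Theorem~\ref{thm:alg}.

\section{The CONGEST model and integral solutions}
\label{sec:congest}
In each round, a vertex sends the same message to all its neighbors. The first message holds its weight and degree. By Lemma~\ref{lem:feasible}, all loads are at most $K^3\Delta$. Each price is therefore a multiple of $\epsilon/8$ in $[0,2+\Lambda/2]$, and takes $O(\log\log\Delta+\log(1/\epsilon))$ bits. The last message is an integer of $O(\log(\Delta/\epsilon))$ bits. Requests are computed locally and are never sent. Hence all messages have $O(\log n)$ bits if the weights do and $\Delta/\epsilon\le n^{O(1)}$.

The set $\{v:x(v)\ge1/2\}$ is a vertex cover of weight at most $2w(x)\le(2+2\epsilon)\OPT$. In unweighted bipartite graphs, the dual solution can be rounded with almost no loss. We use the following result of {\AA}strand et al.~\cite{APRSU10}. In a bipartite graph whose vertices know their sides, a $(1+\epsilon)$-approximate maximum matching can be found in a number of rounds that depends only on $\epsilon$ and the degree bound.

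\begin{corollary}
\label{cor:matching}
Let $0<\epsilon\le1$. In an unweighted bipartite graph whose vertices know their sides and $\Delta$, a matching of expected size at least $\OPT/(1+\epsilon)$ can be found in $O(\log\Delta/(\epsilon\log\log\Delta))+f(\epsilon)$ rounds, for a function $f$ of $\epsilon$ alone.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg} with accuracy $\eta=\epsilon/20$, and let $Q=\lceil4/\eta^3\rceil$. Make $Q$ copies of each edge $e$, and keep each copy independently with probability $\delta(e)$. Then delete every vertex that has more than $(1+\eta)Q$ kept copies.

Given that a copy is kept, the number of other kept copies at either endpoint has mean and variance at most $Q$. By Chebyshev's inequality, that endpoint is deleted with probability at most $Q/(\eta Q-1)^2\le\eta$. Giving each surviving copy the value $1/((1+\eta)Q)$ thus yields a fractional matching of expected size at least $(1-2\eta)|\delta|/(1+\eta)$.

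The surviving graph is bipartite, so it has an integral matching at least as large as this fractional one. Its degrees are at most $2Q$. Applying~\cite{APRSU10} with accuracy $\eta$ gives expected size at least $(1-2\eta)(1+\eta)^{-3}\OPT\ge\OPT/(1+\epsilon)$.
\end{proof}

\section{The lower bound}
\label{sec:lb}
In this section all weights are $1$. Vertices may use private randomness and unique identifiers from $\{1,\dots,n^3\}$. They may know $n$, $\Delta$ and their sides in the bipartition. We allow two kinds of guarantee. Either the output is a feasible $(1+\epsilon)$-approximation with probability at least $2/3$, or it is always feasible and its expected value is within a factor $1+\epsilon$ of $\OPT$.

\begin{theorem}
\label{thm:lb}
Let $0<\epsilon\le1/10$ and $\Delta\ge\epsilon^{-3}$. Every LOCAL algorithm that $(1+\epsilon)$-approximates fractional vertex cover, fractional matching or maximum matching, on all bipartite graphs of maximum degree at most $\Delta$, needs
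\[
\Omega\left(\frac{\log\Delta}{\epsilon\log(\epsilon^{-1}\log\Delta)}\right)
\]
rounds in the worst case.
\end{theorem}

We construct two graphs $G_0$ and $G_1$ that have the same balls of radius $k(h-1)$, but whose optima differ by a factor $1+\Omega(1/h)$.

\paragraph{Overview of the construction:}
The graph $G_1$ consists of a chain of $2h$ classes of vertices, with leaves attached at both ends. Consecutive classes are joined by \emph{real} links, which together carry a perfect matching. In $G_0$ the middle link is missing.

Every class is also joined to the remaining classes that lie closer to the middle, by \emph{decoy} links. Decoys have a very small vertex cover, but it takes $k$ rounds to tell a decoy from a real link. Finally, edges inside the classes make the graph regular apart from the leaves. These edges hide a link completely until one of its two classes has been recognized. The classes can therefore be recognized only from the ends inward, at a cost of $k$ rounds for each step.

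We begin with the links. For a binary string $b$, let $\mu(b)=c^{\,j}$, where $j$ is the number of zeros in $b$. The string $b$ will label a number of vertices proportional to $\mu(b)$. In a link of kind $a$, a vertex labeled $b$ will have $g_a(b,\beta)$ neighbors labeled $\beta$. Here $a=1$ for a real link and $a=0$ for a decoy. We write $g_a(b,\gamma*)$ for the sum of $g_a(b,\beta)$ over all $\beta$ that begin with $\gamma$.

\begin{lemma}
\label{lem:gadget}
For all integers $c\ge2$ and $k\ge1$, there are $g_0,g_1:\{0,1\}^k\times\{0,1\}^k\to\mathbb Z_{\ge0}$ such that:
\begin{enumerate}
\item[(a)] $\mu(b)\,g_a(b,\beta)=\mu(\beta)\,g_a(\beta,b)$.
\item[(b)] $\sum_\beta g_a(b,\beta)=c^{\,k-1+b_1}$, where $b_1$ is the first bit of $b$.
\item[(c)] $g_1(b,b)\ge1$ for every $b$, and $g_0(0^k,0^k)=0$.
\item[(d)] If $\gamma$ has length $s<k$, then $g_a(b,\gamma*)$ is determined by $\gamma$ and the first $s+1$ bits of $b$. In particular, it does not depend on $a$.
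\end{enumerate}
\end{lemma}
\begin{proof}
For $k=1$, set $g_1(0,0)=g_0(0,1)=1$ and $g_1(1,1)=g_0(1,0)=c$, with all other values zero. All four properties hold.

Given functions for length $k$, we prepend a bit $i$. Writing $\bar\imath=1-i$, let
\[
g'_a(ib,\,i\beta)=c^{\,i}g_a(b,\beta),\qquad g'_a(ib,\,\bar\imath b)=c^{\,i}\big(c^k-c^{\,k-1+b_1}\big),
\]
with all other values zero. Property (a) is preserved because $c^{\,i}\mu(ib)=c\,\mu(b)$ for both values of $i$. The sum over the second argument is $c^{\,k+i}$, which gives (b) and the case $s=0$ of (d). Property (c) is inherited.

For the rest of (d), let $\gamma=j\gamma'$ have length $s$, where $1\le s\le k$. If $j=i$, then $g'_a(ib,\gamma*)=c^{\,i}g_a(b,\gamma'*)$. If $j\ne i$, then it equals $c^{\,i}(c^k-c^{\,k-1+b_1})$ when $b$ begins with $\gamma'$, and zero otherwise. In both cases it is determined by $\gamma$, $i$ and the first $s$ bits of $b$.
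\end{proof}

\paragraph{The graphs.}
Fix integers $h\ge2$ and $k\ge1$, and put
\[
c=4h^2k,\qquad D=2h\,c^k,\qquad\rho=k(h-1).
\]
The \emph{classes}, in chain order, are
\[
(1,+),\ (2,+),\ \dots,\ (h,+),\ (h,-),\ \dots,\ (2,-),\ (1,-).
\]
The two entries of a class are its \emph{depth} and its \emph{sign}. A \emph{type} is a triple $(C,\sigma,\mathbf b)$. Here $C$ is a class, $\sigma\in\{\mathsf L,\mathsf R\}$ is a side, and $\mathbf b=(b^1,\dots,b^{h-1})$ is a list of strings in $\{0,1\}^k$. The opposite side is denoted by $\bar\sigma$. There are $M\prod_d\mu(b^d)$ vertices of type $(C,\sigma,\mathbf b)$, for a large integer $M$. Each of them has the following neighbors.
\begin{enumerate}
\item \emph{Links.} Let $C'$ be any class whose depth differs from that of $C$, and let $d$ be the smaller of the two depths. Let $a=1$ if $C$ and $C'$ are consecutive in the chain, and $a=0$ otherwise. For each $\beta\in\{0,1\}^k$ there are $g_a(b^d,\beta)$ neighbors of type $(C',\bar\sigma,\mathbf b')$, where $\mathbf b'$ is $\mathbf b$ with $b^d$ replaced by $\beta$.
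\item \emph{The middle link, in $G_1$ only.} If $C=(h,\pm)$, there is one neighbor of type $((h,\mp),\bar\sigma,\mathbf b)$.
\item \emph{Padding.} There are as many neighbors of type $(C,\bar\sigma,\mathbf b)$ as are needed to bring the degree to $D$. This is possible because the first two rules give at most $(2h-2)c^k+1$ neighbors.
\item \emph{Leaves.} If $(C,\sigma)$ is $((1,+),\mathsf R)$ or $((1,-),\mathsf L)$, there is one further neighbor, a new vertex of degree $1$.
\end{enumerate}

\begin{lemma}
\label{lem:girth}
There are simple bipartite graphs $G_0$ and $G_1$ that obey these rules with the same $M$ and have girth greater than $2\rho+1$. Their degrees are at most $D+1$.
\end{lemma}
\begin{proof}
For any two types, the rules prescribe the same total number of edges from both ends. For links this is Lemma~\ref{lem:gadget}(a). For padding it holds because the number of missing neighbors does not depend on $\sigma$.

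Start with $M=D$. Suppose each vertex of a type $X$ needs $q$ neighbors of a type $Y$. Number the vertices of both types from $0$, and join vertex $i$ of $X$ to vertices $iq,\dots,iq+q-1$ of $Y$, modulo $|Y|$. This creates no parallel edges, and gives each vertex of $Y$ the required $q|X|/|Y|$ neighbors. Do this once for each pair of types, and attach the leaves.

To increase the girth of a graph $(V,E)$, pass to the vertex set $V\times\{0,1\}^E$. For each edge $e=\{u,v\}$, join $(u,\xi)$ to $(v,\xi')$ whenever $\xi$ and $\xi'$ differ exactly in coordinate $e$. This preserves the rules and multiplies $M$ by $2^{|E|}$. A cycle in the new graph projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. Repeat as needed, and then take disjoint copies to make $M$ equal in the two graphs.
\end{proof}

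Let $N$ be the number of vertices on one side of one class, not counting leaves. Both graphs have $n=(4h+2)N$ vertices.

\begin{lemma}
\label{lem:gap}
$\OPT(G_1)=(2h+1)N$ and $\OPT(G_0)\le(2h+\frac12)N$.
\end{lemma}
\begin{proof}
Let $C'$ follow $C$ in the chain. By Lemma~\ref{lem:gadget}(c) and the second rule, the edges of $G_1$ between types $(C,\mathsf L,\mathbf b)$ and $(C',\mathsf R,\mathbf b)$ form a regular bipartite graph of positive degree. This graph has a perfect matching. Together, these matchings miss only side $\mathsf R$ of the first class, side $\mathsf L$ of the last class, and the leaves attached to them. Hence $G_1$ has a perfect matching, and $\OPT(G_1)=n/2$.

In $G_0$, take side $\mathsf R$ of every class of sign $+$ and side $\mathsf L$ of every class of sign $-$. These $2hN$ vertices cover all edges except those from side $\mathsf L$ of a $+$ class to side $\mathsf R$ of a $-$ class. All such edges belong to decoy links. Since $g_0(0^k,0^k)=0$, each of them has an endpoint whose list $\mathbf b$ contains a $1$.

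Each bit of the list equals $1$ in a $1/(c+1)$ fraction of the vertices on any side of a class. Thus at most $2hN\cdot hk/c=N/2$ additional vertices complete the cover.
\end{proof}

The next lemma shows that the delays of the $h-1$ steps add up.

\begin{lemma}
\label{lem:views}
There is a bijection from the vertices of $G_0$ to those of $G_1$ under which corresponding vertices have isomorphic rooted balls of radius $\rho$, with sides preserved.
\end{lemma}
\begin{proof}
Call depth $d$, and the two classes of that depth, \emph{open at time $t$} if $t\ge k(d-1)$, and \emph{closed} otherwise. Depth $1$ is always open, and depth $h$ is closed at all times $t<\rho$. Let
\[
s_t(d)=\min\{k,\ (t-k(d-1))_+\}.
\]
For a vertex $v$ of type $(C,\sigma,\mathbf b)$ in either graph, define a label $\lambda_t(v)$ that consists of:
\begin{itemize}
\item the side $\sigma$;
\item the class $C$ if it is open at time $t$, and a blank otherwise;
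\item the first $s_t(d)$ bits of $b^d$, for every $d<h$.
\end{itemize}
The label of a leaf is the label of its neighbor, together with a mark saying that it is a leaf. Note that $\lambda_{t+1}(v)$ determines $\lambda_t(v)$.

We claim that for $t<\rho$, the label $\lambda_{t+1}(v)$ also determines the multiset of labels $\lambda_t(u)$ over the neighbors $u$ of $v$, by the same rule in both graphs. This is immediate for leaves. Let $v$ have type $(C,\sigma,\mathbf b)$. Below, open and closed refer to time $t$, and $\lambda_{t+1}(v)$ tells us which case applies.

\emph{Case 1: $C$ is closed.} Consider an open class $C'$. Its depth $d$ is smaller than that of $C$. Put $s=s_t(d)$. The time-$t$ label of a neighbor in $C'$ is determined by $\lambda_t(v)$, by $C'$, and by the first $s$ bits $\gamma$ of the neighbor's $d$th string. For each $\gamma$ there are $g_a(b^d,\gamma*)$ such neighbors.

If $s<k$, then $\lambda_{t+1}(v)$ contains the first $s+1$ bits of $b^d$. By Lemma~\ref{lem:gadget}(d), it determines this number without knowledge of $a$. If $s=k$, then depth $d+1$ is open too. So $C$ does not have depth $d+1$, which means that $a=0$. The label contains all of $b^d$, and again determines the number.

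All other neighbors of $v$ lie in closed classes. An edge between vertices of closed classes can change only a string $b^d$ of a closed depth $d$, and there $s_t(d)=0$. Each of these neighbors therefore has the label $\lambda_t(v)$ with the side reversed. Their number is $D$ minus the number of neighbors already counted. This holds whether or not the middle link is present.

\emph{Case 2: $C$ is open.} Now the label contains $C$. Its depth is less than $h$, so $v$ is not on the middle link. For each class $C'$ of a different depth, the kind $a$ of the link is known, and the smaller depth $d$ is open. The counts $g_a(b^d,\gamma*)$ are determined by Lemma~\ref{lem:gadget}(d) if $s_t(d)<k$, and by $a$ and the whole string $b^d$ otherwise. The padding neighbors bring the count to $D$, and they have the label $\lambda_t(v)$ with the side reversed. Finally, $C$ and $\sigma$ determine whether $v$ has a leaf, and $\lambda_t(v)$ determines the label of that leaf. This proves the claim.

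Now suppose that $\lambda_\rho(v)=\lambda_\rho(v')$. The balls of radius $\rho$ around $v$ and $v'$ are trees, by Lemma~\ref{lem:girth}. We pair their vertices outward from the roots, so that paired vertices at distance $r$ have equal labels $\lambda_{\rho-r}$. If $r<\rho$, the claim shows that two paired vertices have the same multiset of labels $\lambda_{\rho-r-1}$ among their neighbors. Their parents, if any, also have equal labels $\lambda_{\rho-r-1}$. Hence their children can be paired, and the balls are isomorphic.

The label of a non-leaf vertex depends only on its type. Any bijection that preserves types, extended to the leaves, is therefore as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $h=\lfloor1/(5\epsilon)\rfloor\ge2$. Then $h-1=\Omega(1/\epsilon)$, and Lemma~\ref{lem:gap} gives
\begin{equation}
\label{eq:gap}
\frac{\OPT(G_1)}{\OPT(G_0)}\ge1+\frac1{4h+1}>1+\epsilon .
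\end{equation}
Let $k$ be the largest integer with $2h(4h^2k)^k+1\le\Delta$. We have $k\ge1$ because $8h^3+1\le\epsilon^{-3}\le\Delta$. Also $k\le\log\Delta$, so maximality gives $\log\Delta=O(k\log(h\log\Delta))$. Thus $\rho=k(h-1)$ is at least a constant times the claimed bound. It remains to rule out an algorithm that always stops within $\rho-1$ rounds.

By taking disjoint copies, let $n$ tend to infinity with all other parameters fixed. Give each vertex an independent uniform identifier and an independent uniform ordering of its edges. The identifiers are distinct with probability at least $1-1/n$. A vertex outputs zeros if its view makes the algorithm undefined.

For vertex cover, let $X_v$ be the output of $v$, clipped to $[0,1]$. For matching, let $X_v$ be half the sum of the values that $v$ outputs on its edges, clipped to $[0,1]$. Put $X=\sum_vX_v$. The distribution of $X_v$ depends only on the ball of radius $\rho$ around $v$. By Lemma~\ref{lem:views}, $\mathbb E[X]$ is the same in $G_0$ and $G_1$. Variables at distance greater than $2\rho$ are independent, so $X$ has variance $O(n)$. It is therefore within $o(n)$ of its mean with probability $1-o(1)$.

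Under either kind of guarantee, a vertex cover algorithm must then satisfy
\[
\OPT(G_1)-o(n)\le\mathbb E[X]\le(1+\epsilon)\OPT(G_0)+o(n).
\]
In a bipartite graph the maximum matching has size $\OPT$, so a fractional or integral matching algorithm must satisfy
\[
\frac{\OPT(G_1)}{1+\epsilon}-o(n)\le\mathbb E[X]\le\OPT(G_0)+o(n).
\]
Since $\OPT(G_1)=n/2$, both contradict~\eqref{eq:gap} for large $n$.
\end{proof}

If $(\log\Delta)^{-q}\le\epsilon\le1/10$ for a constant $q$, then $\Delta\ge\epsilon^{-3}$ for all large $\Delta$, and $\log(\epsilon^{-1}\log\Delta)=O(\log\log\Delta)$. In this range, Theorems~\ref{thm:alg} and~\ref{thm:lb} match up to a constant that depends only on $q$.

\begin{thebibliography}{APRSU10}
\small
\bibitem[AJJST22]{AJJST22} S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. In \emph{SODA}, 2022.

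\bibitem[APRSU10]{APRSU10} M. {\AA}strand, V. Polishchuk, J. Rybicki, J. Suomela, and J. Uitto. Local algorithms in (weakly) coloured graphs. arXiv:1002.0125, 2010.

\bibitem[BCGS17]{BCGS17} R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari, and G. Schwartzman. Distributed approximation of maximum independent set and maximum matching. In \emph{PODC}, 2017.

\bibitem[BCS17]{BCS17} R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. \emph{J. ACM}, 64(3), 2017. arXiv:1602.03713.

\bibitem[BE85]{BE85} R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem[BEKS18]{BEKS18} R. Ben-Basat, G. Even, K. Kawarabayashi, and G. Schwartzman. A deterministic distributed $2$-approximation for weighted vertex cover in $O(\log n\log\Delta/\log^2\log\Delta)$ rounds. arXiv:1804.01308, 2018.

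\bibitem[BEKS19]{BEKS19} R. Ben-Basat, G. Even, K. Kawarabayashi, and G. Schwartzman. Optimal distributed covering algorithms. arXiv:1902.09377, 2019.

\bibitem[BKS19]{BKS19} R. Ben-Basat, K. Kawarabayashi, and G. Schwartzman. Parameterized distributed algorithms. In \emph{DISC}, 2019.

\bibitem[BRR23]{BRR23} S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. In \emph{FOCS}, 2023.

\bibitem[CR26]{CR26} E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

\bibitem[Dav26]{Dav26} P. Davies-Peck. Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition. arXiv:2605.13264, 2026.

\bibitem[GS14]{GS14} M. G\"o\"os and J. Suomela. No sublogarithmic-time approximation scheme for bipartite vertex cover. \emph{Distributed Computing}, 27, 2014.

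\bibitem[KMNT20]{KMNT20} M. Kapralov, S. Mitrovi\'c, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In \emph{SODA}, 2020.

\bibitem[KMW06]{KMW06} F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In \emph{SODA}, 2006.

\bibitem[KMW16]{KMW16} F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. \emph{J. ACM}, 63(2), 2016.

\bibitem[KS25]{KS25} S. Khoury and A. Schild. Round elimination via self-reduction: Closing gaps for distributed maximal matching. arXiv:2505.15654, 2025.

\bibitem[RS13]{RS13} A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NIPS}, 2013.

\bibitem[She17]{She17} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.

\bibitem[Sin64]{Sin64} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35(2), 1964.
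\end{thebibliography}

\end{document}
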